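# Estimation for the Cox Model with Prevalent Cohort Data When No Onset Date Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Prevalent cohort studies recruit subjects who already have a disease. The usual corrections for the resulting sampling bias require each subject's date of onset, which is often unknown. We show that the coefficients of the Cox model can be recovered without any onset dates. Only covariates and censored times since recruitment are observed, and the baseline hazard, truncation distribution and censoring distribution are all unspecified. If the truncation time is independent of the covariates and some continuous covariate has an effect, every coefficient is identified. If, in addition, the hazard accumulated before recruitment has a light tail, an estimator computed by linear programming converges at rate $n^{-1/2+o(1)}$ for any fixed length of follow-up. The rate $n^{-1/2}$ is unattainable, even without censoring. When the accumulated hazard is bounded and the linear predictor fills an interval of length $w$, the minimax rate is
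$$n^{-1/2}\,\{\coth(w/4)\}^{(1+o(1))\log n/(2\log\log n)}.$$

**Keywords:** Biased Sampling; Cox Regression Model; Forward Recurrence Time; Minimax Rate; Unknown Time Origin.

## 1 Introduction

A prevalent cohort study enrolls people who already have a disease and follows them until failure or censoring. It is faster and cheaper than waiting for new cases, but it has two defects. Long survivors are over-represented, and onset took place before observation began.

The first defect is well understood when onset dates are available. Wang, Brookmeyer and Jewell (1993) studied the partial likelihood with delayed entry. Wang (1996), Tsai (2009) and Qin and Shen (2010) adjusted the risk sets using a known form of the sampling bias. Liu et al. (2016) maximized the full likelihood under a parametric truncation model. Wu et al. (2018) left the truncation distribution unspecified and exploited its independence from the covariates. Our starting point is Aghababaei Jazi (2022), who proposed risk set sampling for right-censored data with a known truncation distribution.

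The application in that paper exposes the second defect. It concerns men who were infected with HIV before recruitment. For seroprevalent subjects the infection date was never observed and had to be imputed from CD4 counts (Geskus, 2000). Both the risk sets and the fitted truncation distribution depend on the infection dates. This raises the question of what the cohort says about hazard ratios without them.

Brookmeyer and Gail (1987) showed that a Cox model fitted on the follow-up time scale is biased in general, even when onset is unrelated to the covariates, and they gave bounds on the bias. Later remedies supply further information. One approach uses markers of disease duration (Geskus, 2000; Wang, Ratcliffe and Guo, 2023). Another assumes stationary incidence, so that the density of the residual lifetime is proportional to the survival function (van Es, Klaassen and Oudshoorn, 2000; Keiding et al., 2011). Roy, Fine and Kosorok (2019) established efficient estimation in the stationary accelerated failure time model. Their Section 5 lists nonstationary incidence and the proportional hazards model as two problems needing further work. We know of no identification theorem or consistent estimator for the Cox model when the onset dates, their distribution and the baseline hazard are all unknown.

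In this article we prove identification in that setting, construct an estimator, and determine the minimax rate, including the constant in its exponent. No smoothness of the baseline hazard or truncation distribution is needed, and censoring may depend arbitrarily on the covariates.

Several ideas come from other problems. The unobserved duration resembles a frailty, and our identification argument uses limits in the relative risk, as do Elbers and Ridder (1982) and Ridder (1990). Their results do not apply directly, because an unknown origin shifts the baseline hazard instead of multiplying it, and because sampling conditions on survival. Our lower bound uses a Gompertz counterpart of the Weibull singularity in frailty models (Hahn, 1994; Ishwaran, 1996), together with moment matching (see Wu and Yang, 2020). Balancing geometric against factorial decay also produces exponents of order $1/\log\log$ in Jung and Gao (2026), who compare distances between Gaussian mixtures.

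Section 2 introduces the model. Section 3 gives the estimator and the main results. Section 4 contains illustrations and Section 5 a discussion. The conditions and proofs are in the Appendix.

## 2 Notation and Preliminaries

Let $\tilde T$, $\tilde A$ and $\tilde Z\in\mathbb R^p$ denote the survival time, truncation time and covariates in the target population. The survival time follows the Cox model
$$h(t\mid z)=h(t)\exp(\beta^\top z),\qquad H(t)=\int_0^t h(u)\,du<\infty. \tag{2.1}$$
The truncation time has an unknown distribution $G$ on $[0,\infty)$ and is independent of $(\tilde T,\tilde Z)$.

A sampled triple $(A,T,Z)$ has the law of $(\tilde A,\tilde T,\tilde Z)$ given $\tilde T>\tilde A$. The forward recurrence time is $V=T-A$. The residual censoring time $C$ is independent of $V$ given $Z$. We observe $n$ independent copies of
$$(X,\Delta,Z),\qquad X=\min(V,C),\quad \Delta=\mathbf 1(V\le C).$$
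Neither $A$ nor $T$ is observed for any subject. With $r=e^{\beta^\top z}$,
$$P(V>v\mid Z=z)=\frac{Q_v(r)}{Q_0(r)},\qquad Q_v(r)=\int e^{-rH(a+v)}\,dG(a). \tag{2.2}$$
These survival functions do not in general have proportional hazards.

The covariates take values in $\mathcal Z=\mathcal Z_1\times\mathcal Z_2$, centered so that $0\in\mathcal Z$. The set $\mathcal Z_1\subset\mathbb R^q$, $q\ge1$, is compact and convex with nonempty interior. The set $\mathcal Z_2$ is finite and spans $\mathbb R^{p-q}$; it is $\{0\}$ if $p=q$. We call each $\mathcal Z_1\times\{x\}$ a stratum, and let $\nu$ be the uniform distribution on $\mathcal Z$. Write $\beta=(\beta_1,\beta_2)$ accordingly and assume $\beta_1\neq0$. Put
$$w(\beta)=\max_{\mathcal Z}\beta^\top z-\min_{\mathcal Z}\beta^\top z,\qquad \rho(\beta)=\coth\{w(\beta)/4\}>1.$$
Call $\beta$ *gapless* if $\{\beta^\top z:z\in\mathcal Z^\circ\}$ is an interval, where $\mathcal Z^\circ=(\operatorname{int}\mathcal Z_1)\times\mathcal Z_2$. This is automatic when $p=q$. It is needed only for the exact constant and the refinement in Theorem 3.2(b).

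Fix a follow-up horizon $\tau>0$, and let
$$B(a)=\max\Big\{H(a+\tau),\ \operatorname*{ess\,sup}_{0\le v\le\tau}h(a+v)\Big\}.$$
We describe the tail of $B(\tilde A)$ by an index $\omega\ge0$, requiring its $L_k$ norm to be $O(k^\omega)$. Bounded variables correspond to $\omega=0$, Gaussian tails to $\omega=1/2$, and exponential tails to $\omega=1$.

A dot denotes differentiation in $v$, and $\|\cdot\|$ is the Euclidean norm.

## 3 Estimation and Asymptotics

### 3.1 A Linear Estimating Function

Let $N(v)=\Delta\mathbf 1(X\le v)$ and $Y(v)=\mathbf 1(X\ge v)$. For a candidate coefficient $b$ and a candidate $R$ for $Q$, define
$$\xi_t(b,R)=\int_{[0,t]}R_v(e^{b^\top Z})\,dN(v)+\int_0^tY(v)\dot R_v(e^{b^\top Z})\,dv. \tag{3.1}$$
Equivalently, $\xi_t=N(t)R_{X\wedge t}+R_{X\wedge t}-R_0$. By (2.2),
$$\mathrm E\{\xi_t(b,R)\mid Z=z\}=\int_0^t\frac{P(C\ge v\mid z)}{Q_0(r)}\,W_v(z)\,dv, \tag{3.2}$$
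where
$$W_v(z)=Q_v(r)\dot R_v(e^{b^\top z})-\dot Q_v(r)R_v(e^{b^\top z}).$$
Thus $\xi_t(\beta,Q)$ has conditional mean zero for every censoring distribution. Moreover, $\xi_t$ is linear in $R$.

Let $0\le\omega<1$. For an integer $M\ge1$, let $\mathcal Q(M)$ consist of the functions
$$R_v(r)=1+\sum_{k\ge1}\mu_k(v)\frac{(-r)^k}{k!},\qquad 0\le v\le\tau,$$
whose coefficients are real Lipschitz functions satisfying
$$|\mu_k|,\ |\dot\mu_k|\le(Mk^\omega)^k,\qquad \mu_1(\tau)-\mu_1(0)\ge\frac1M,\qquad R_0(1)\ge e^{-M}. \tag{3.3}$$
Put $m=\lceil\log n\rceil$. Let $\mathcal Q_n(M)\subset\mathcal Q(M)$ be the subclass in which $\mu_k=0$ for $k>m$ and each $\mu_k$ is linear between consecutive points of the grid $\mathcal T_n=\{0,\tau/n,\dots,\tau\}$.

Let $\psi=(\psi_1,\dots,\psi_{k_n})^\top$ be an $L_2(\nu)$-orthonormal basis of the functions that are polynomials of degree at most $m$ on each stratum. With $\xi_{t,i}$ denoting (3.1) for subject $i$, set
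$$U_n(t;b,R)=\frac1n\sum_{i=1}^n\psi(Z_i)\,\xi_{t,i}(b,R),\qquad \varepsilon_n=\frac{m^{q+1}}{\sqrt n},$$
and
$$\mathcal C_n(M)=\Big\{b:\ \|b\|\le M,\ \min_{R\in\mathcal Q_n(M)}\ \max_{t\in\mathcal T_n,\ j\le k_n}|U_{nj}(t;b,R)|\le\varepsilon_n\Big\}. \tag{3.4}$$
These sets increase with $M$. Let $\hat M$ be the least $M\le n$ for which $\mathcal C_n(M)$ meets the lattice $n^{-1}\mathbb Z^p$. The estimator $\hat\beta$ is the lexicographically first lattice point of $\mathcal C_n(\hat M)$. If there is no such $M$, put $\hat\beta=0$.

**Remark 3.1.** Risk set sampling computes weights from the truncation and censoring distributions. In (3.1) the weight $R$ is fitted from the data, and neither distribution is estimated. In particular, covariate-dependent censoring requires no extra model.

**Remark 3.2.** For fixed $b$ and $M$, the minimization in (3.4) is a linear program in the $(n+1)m$ grid values of the $\mu_k$. For fixed $p$, the estimator requires polynomially many such programs.

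### 3.2 Asymptotic Properties

Conditions C1–C4 are stated in the Appendix. They require a covariate density bounded below, a positive probability of follow-up to $\tau$, a positive cumulative hazard over the follow-up window, and tail index $\omega$. They involve one constant $L$ and a compact set $\mathcal B\subset\{\beta:\beta_1\ne0\}$. Let $\mathcal P$ be the class of models satisfying them.

**Theorem 3.1 (Identification).** Suppose C1–C3 hold. If another model $(b,\bar H,\bar G)$ satisfying C3 gives the same law of $(X,\Delta,Z)$, then $b=\beta$. If $0$ belongs to the supports of $G$ and $\bar G$, then also $\bar H=H$ on $[0,\tau]$.

For $\omega<1$, define
$$\ell_n=\frac{\log n}{2(1-\omega)\log\log n}.$$

**Theorem 3.2 (Upper bound).** Let $0\le\omega<1$ and $\eta>0$. There are $K$ and $n_0$ such that, for every $n\ge n_0$ and every model in $\mathcal P$, the following hold with probability at least $1-n^{-3}$.

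(a) $\|\hat\beta-\beta\|\le n^{-1/2}e^{K\ell_n}=n^{-1/2+o(1)}$.

(b) If all points of $\mathcal B$ are gapless, then
$$\|\hat\beta-\beta\|\le n^{-1/2}\rho(\beta)^{(1+\eta)\ell_n},$$
and the component of $\hat\beta$ orthogonal to $\beta$ has norm at most $Kn^{-1/2}(\log n)^{4q+1}$.

Moreover, fix $M\ge M_0=\lceil 2L+1+\max_{\mathcal B}\|\beta\|\rceil$, and allow $K$ and $n_0$ to depend on $M$. With the same probability, $\mathcal C_n(M)$ contains $\beta$ and all its points satisfy these bounds.

The estimator uses neither $L$ nor $\mathcal B$. The next theorem shows that its rate cannot be improved, even by following every subject to failure.

**Theorem 3.3 (Lower bound).** Let $L\ge8+2\tau+1/\tau$ and let $\beta$ be interior to $\mathcal B$. Fix any covariate and censoring laws satisfying C1–C2; $C=\infty$ is allowed. Let $\eta>0$. For large $n$ there are two models in $\mathcal P$ with these laws and with coefficients $\beta$ and $(1+\delta_n)\beta$, such that the total variation distance between their $n$-sample distributions tends to zero and
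$$\delta_n\ge\begin{cases}n^{-1/2}\rho(\beta)^{(1-\eta)\ell_n},&0\le\omega<1,\\ n^{-1/2+c}\ \text{ for some }c>0,&\omega\ge1.\end{cases}$$

**Corollary 3.4 (Minimax rate).** Let $L$ be as in Theorem 3.3, and let $\mathcal B$ be the closure of its nonempty interior. Put $\mathcal R_n=\inf_{\check\beta}\sup_{\mathcal P}\mathrm E\|\check\beta-\beta\|$, where the infimum is over all estimators. Then $\mathcal R_n=n^{-1/2+o(1)}$ if and only if $\omega<1$. In that case $\log(\sqrt n\,\mathcal R_n)\asymp\log n/\log\log n$. If also all points of $\mathcal B$ are gapless and $w=\min_{\mathcal B}w(\beta)$, then
$$\mathcal R_n=n^{-1/2}\exp\left[\left\{\frac{\log\coth(w/4)}{2(1-\omega)}+o(1)\right\}\frac{\log n}{\log\log n}\right]. \tag{3.5}$$

The rate has the following explanation. The function $Q_v(r)$ is entire in $r$, and its $j$th Chebyshev coefficient on the range of relative risks is at most about $j^{-(1-\omega)j}$. Multiplying $\beta$ by $1+\delta$ replaces $r$ by $r^{1+\delta}\approx r+\delta r\log r$. The branch point at zero contributes a coefficient of size about $\delta\rho^{-j}$. At $j\approx\ell_n$, the effect of all nuisance parameters falls below the noise level $n^{-1/2}$. The change in $\beta$ is then visible if $\delta\rho^{-\ell_n}$ exceeds $n^{-1/2}$.

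**Remark 3.3.** The proof of Theorem 3.2 uses $H$ and $G$ only through the representation $Q_v(r)=\mathrm E\,e^{-rH(\tilde A+v)}$. It therefore also applies when $H$ is random and subject-specific, provided $(H,\tilde A)$ is independent of $\tilde Z$, C3 holds almost surely, and C4 holds in expectation. This covers unobserved frailty and baseline hazards that vary with the date of onset.

**Remark 3.4.** Three limits of these results are proved in the Appendix.

(i) If $Z$ has finite support and $C\le\tau$, a whole neighborhood of $\beta$ can be compatible with the same data law.

(ii) If $\tilde A$ may depend on $\tilde Z$, then $\beta$ is not identified. This is the onset confounding of Brookmeyer and Gail (1987).

(iii) If $C\le\tau$, then $H(\tau)$ cannot be estimated uniformly at a rate faster than $(\log n)^{-2}$. This holds even when $\beta$ is known and $G$ has a density bounded above and below on an interval starting at zero.

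## 4 Numerical Illustrations

The figures below are direct calculations. We report no simulation or reanalysis of data.

### 4.1 A Closed-form Example

Take $h(t)=0.1e^t$, and let $H(\tilde A)$ be uniform on $[0,5]$. By (2.2), the hazard at follow-up time $v$ is
$$0.1s+1-\frac{5s}{e^{5s}-1},\qquad s=re^v.$$
At recruitment it equals $1.066$ for $r=1$ and $1.200$ for $r=2$. A true hazard ratio of $2$ thus appears as $1.13$. This model has $\omega=0$, so Theorem 3.2 applies under C1–C2.

The cost of the missing dates decreases as the relative risks become more dispersed.

| Largest over smallest relative risk, $e^w$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| $\rho=\coth(w/4)$ | 5.83 | 3 | 2 | 1.5 | 1.22 |

### 4.2 HIV Infection and AIDS

Aghababaei Jazi (2022) uses a Weibull truncation distribution with shape $4.80$ for the Amsterdam cohort. Under that distribution, a baseline hazard bounded by a multiple of $(1+t)^{k-1}$, $k\ge1$, satisfies C4 with $\omega=k/4.80$. The tail condition for a nearly parametric rate therefore holds for every $k<4.80$. A genotype may serve as a discrete covariate. The continuous covariate must be measurable without the infection date, which rules out age at infection.

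## 5 Discussion

When onset is independent of the covariates and some continuous covariate has an effect, onset dates are not needed to identify Cox regression coefficients. Under light tails their absence costs only the factor $n^{o(1)}$ in (3.5). This is so even though the baseline hazard cannot be learned at any polynomial rate from bounded follow-up.

The results are asymptotic. The lower-order factors in (3.5) may be large, particularly for short follow-up or a narrow range of risks. Identification of the scale of $\beta$ relies on the log-linear form in (2.1), and the estimator needs an upper bound $\omega<1$ on the tail index. We have not obtained a limit distribution, a matching upper bound for $\omega\ge1$, or the rate when $G$ is known.

## 6 Appendix

Fix $\tau>0$, $L\ge1$, $\omega\ge0$, and a compact set $\mathcal B\subset\{\beta:\beta_1\ne0\}$.

- **C1.** $\beta\in\mathcal B$, $Z\in\mathcal Z$ almost surely, and $P(Z\in\cdot)\ge\nu(\cdot)/L$.
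- **C2.** $P(C\ge\tau\mid Z)\ge1/L$ almost surely.
- **C3.** $H(a+\tau)-H(a)\ge1/L$ for all $a$ in the support of $G$.
- **C4.** $\int B(a)^k\,dG(a)\le(Lk^\omega)^k$ for all integers $k\ge1$.

Below, $K$ denotes a constant that may change from line to line. It does not depend on $n$ or on the model in $\mathcal P$.

### Proof of Theorem 3.1

Under conditionally independent censoring and C2, the data law determines the hazard of $V$ on $[0,\tau]$ for $\nu$-almost every $z$. The function (2.2) is real analytic in $z_1\in\mathbb R^q$. The two models therefore give the same function (2.2) on all of $\mathbb R^q\times\mathcal Z_2$, for every $v\le\tau$.

Let $a_0$ be the smallest point in the support of $G$. Since $H$ is continuous and nondecreasing, $-r^{-1}\log Q_v(r)\to H(a_0+v)$ as $r\to\infty$. Hence
$$-r^{-1}\log\{Q_v(r)/Q_0(r)\}\longrightarrow H(a_0+v)-H(a_0). \tag{6.1}$$
At $v=\tau$, call this limit $c$ in the first model and $\bar c$ in the second. Both are positive by C3.

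Choose $u$ with $\beta_1^\top u=1$, put $\kappa=b_1^\top u$, and let $t\to\infty$ along $z=(tu,x)$. In the first model, the survival probability at $\tau$ tends to zero. If $\kappa\le0$, it stays bounded away from zero in the second. So $\kappa>0$, and (6.1) gives
$$c\,e^{t+\beta_2^\top x}\sim\bar c\,e^{\kappa t+b_2^\top x}. \tag{6.2}$$
Thus $\kappa=1$ for every such $u$, which forces $b_1=\beta_1$. Also $(b_2-\beta_2)^\top x$ is constant on $\mathcal Z_2$. That set contains zero and spans $\mathbb R^{p-q}$, so $b_2=\beta_2$. The last assertion follows from (6.1) with $a_0=0$. ∎

### Proof of Theorem 3.2

Fix $M\ge M_0$. We begin with three elementary bounds.

*Growth.* Since $k!\ge(k/e)^k$, the $k$th term of the series for $R\in\mathcal Q(M)$, or for $\dot R$, has modulus at most $(eM|r|k^{\omega-1})^k$. Also $(xk^{\omega-1})^k\le\exp(x^{1/(1-\omega)})$ for $x\ge0$. Taking $x=2eM|r|$ and summing the remaining factors $2^{-k}$ gives
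$$|R_v(r)|,\ |\dot R_v(r)|\le K\exp\big(K|r|^{1/(1-\omega)}\big),\qquad r\in\mathbb C. \tag{6.3}$$
Statements about $\dot R_v$ hold for almost every $v$. In particular, $R_v(e^{b^\top z})$ and $\dot R_v(e^{b^\top z})$ are entire in $z\in\mathbb C^p$. They are bounded on compact sets, uniformly in $v$, $R$ and $\|b\|\le M$.

*Approximation.* The true $Q$ has coefficients $\mu_k(v)=\int H(a+v)^k\,dG(a)$. By C4, these and their Lipschitz constants are at most $k(Lk^\omega)^k\le(2Lk^\omega)^k$. Jensen's inequality and C3 give, for $r\ge0$,
$$e^{-Lr}\le Q_v(r)\le1,\qquad Q_\tau(r)\le e^{-r/L}Q_0(r). \tag{6.4}$$
Also $\mu_1(\tau)-\mu_1(0)\ge1/L$, so $Q\in\mathcal Q(M)$. Discard the terms with $k>m$ and interpolate the others on $\mathcal T_n$. For large $n$, this gives $Q^{(n)}\in\mathcal Q_n(M)$ with $|Q_v^{(n)}(r)-Q_v(r)|\le K/n$ for bounded $r$.

*The basis.* Let a polynomial $P$ of degree at most $m$ attain its maximum modulus on $\mathcal Z_1$ at $z^*$. Apply Markov's inequality for polynomial derivatives along segments from $z^*$. It gives $|P|\ge\|P\|_\infty/2$ on $z^*+(4m^2)^{-1}(\mathcal Z_1-z^*)$. Hence $\|P\|_\infty\le Km^q\|P\|_2$, and so
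$$\sup_{\mathcal Z}\|\psi(z)\|\le Km^q,\qquad k_n\le Km^q. \tag{6.5}$$

**Lemma 6.1.** For large $n$, with probability at least $1-n^{-3}$,
$$|U_{nj}(t;b,R)-\mathrm EU_{nj}(t;b,R)|\le\varepsilon_n/2$$
simultaneously for all $j\le k_n$, $t\le\tau$, $\|b\|\le M$ and $R\in\mathcal Q(M)$.

*Proof.* Integration by parts gives
$$\xi_t=R_tN(t)+\int_0^t\{Y(v)-N(v)\}\dot R_v\,dv.$$
Let $z_*=\max_{\mathcal Z}\|z\|$. Expand $R_t(e^{b^\top z})$ and $\dot R_v(e^{b^\top z})$ in the monomials $(z/z_*)^\alpha$. By Cauchy's estimates, the coefficients are at most $K2^{-|\alpha|}$.

Put $g_\alpha=\psi_j(Z)(Z/z_*)^\alpha$, and let $\mathbb P_n$ be the empirical measure. For fixed $j$, the supremum $S_j$ of the deviation is at most
$$K\sum_\alpha2^{-|\alpha|}\Big[\sup_v|(\mathbb P_n-P)g_\alpha N(v)|+\sup_v|(\mathbb P_n-P)g_\alpha Y(v)|\Big].$$
After symmetrization and ordering of the $X_i$, each inner supremum is bounded by a maximum of partial sums of independent symmetric variables. Lévy's inequality bounds its expectation by $K\|g_\alpha\|_\infty/\sqrt n$. Thus $\mathrm ES_j\le Km^q/\sqrt n\le\varepsilon_n/4$ for large $n$.

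Changing one observation changes $S_j$ by at most $Km^q/n$. The bounded differences inequality gives $P(S_j>\varepsilon_n/2)\le e^{-m^2/K}$. A union bound over $j$ completes the proof. ∎

The next lemma removes the censoring distribution. Define
$$D(z)=R_\tau(e^{b^\top z})\,Q_0(e^{\beta^\top z})-Q_\tau(e^{\beta^\top z})\,R_0(e^{b^\top z}).$$

**Lemma 6.2.** Let $\|b\|\le M$ and $R\in\mathcal Q(M)$. If $|\mathrm EU_{nj}(t;b,R)|\le2\varepsilon_n$ for all $j$ and all $t\in\mathcal T_n$, then $\sup_{\mathcal Z}|D|\le Km^{3q}\varepsilon_n$.

*Proof.* Put $\lambda_v(z)=P(C\ge v\mid z)/Q_0(r)$. It is nonincreasing in $v$ and lies in $[1/L,K]$ for $v\le\tau$. Hence
$$\Gamma(v)=\mathrm E\{\lambda_v(Z)\psi(Z)\psi(Z)^\top\}$$
is nonincreasing in the positive semidefinite order. By C1, its eigenvalues are at least $L^{-2}$. The increments of $\Gamma^{-1}$ are positive semidefinite, so their operator norms are bounded by their traces. The total variation of $\Gamma^{-1}$ on $[0,\tau]$ is therefore at most $k_nL^2$.

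Apply Cauchy's estimates to $\zeta\mapsto W_v(\zeta z)$ on $|\zeta|=3$. They show that the Taylor polynomial of $W_v$ of degree $m$ approximates it on $\mathcal Z$ within $K3^{-m}\le K/n$. Write this polynomial as $\psi^\top c_v$, and put $e(t)=\int_0^t\Gamma(v)c_v\,dv$. By (3.2), (6.5) and the grid spacing,
$$\sup_{t\le\tau}\|e(t)\|\le2k_n^{1/2}\varepsilon_n+Km^q/n\le Km^{q/2}\varepsilon_n.$$
Integration by parts in $\int_0^tc_v\,dv=\int_0^t\Gamma^{-1}\,de$ bounds the norm of this vector by $Km^{3q/2}\varepsilon_n$. Consequently,
$$\sup_{t\le\tau,\ z\in\mathcal Z}\Big|\int_0^tW_v(z)\,dv\Big|\le Km^{3q}\varepsilon_n.$$
Finally, the quotient rule gives
$$D(z)=Q_0(r)Q_\tau(r)\int_0^\tau W_v(z)\,Q_v(r)^{-2}\,dv.$$
The factor $Q_v(r)^{-2}$ is monotone in $v$ and bounded by (6.4). One more integration by parts proves the claim. ∎

We now show that an entire function cannot cancel a logarithm too closely.

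**Lemma 6.3.** Let $I=[r_-,r_+]$ with $0<r_-<r_+$, and put $\rho_I=\coth\{\tfrac14\log(r_+/r_-)\}$. Let $f_0,f_1$ be entire and bounded in modulus by $K_0\exp(K_0|r|^{1/(1-\omega)})$, with $f_1(0)=0$ and $|f_1'(0)|\ge1/K_0$. There are $K$ and $j_0$, depending only on $I$, $K_0$ and $\omega$, such that for all real $\kappa$ and integers $j\ge j_0$,
$$|\kappa|\le Kj^2\rho_I^{\,j}\Big\{\sup_{r\in I}|f_0(r)+\kappa f_1(r)\log r|+(Kj^{\omega-1})^j\Big\}.$$

*Proof.* Write $\rho=\rho_I$, and define
$$r(\zeta)=\frac{r_++r_-}2-\frac{r_+-r_-}4(\zeta+\zeta^{-1}),\qquad a_j(f)=\frac1{2\pi i}\oint_{|\zeta|=1}f(r(\zeta))\,\zeta^{-j-1}d\zeta.$$
The unit circle maps onto $I$, so $|a_j(f)|\le\sup_I|f|$. Moving the contour to $|\zeta|=j^{1-\omega}$ gives
$$|a_j(f_0)|\le(Kj^{\omega-1})^j,\qquad j\ge1. \tag{6.6}$$

We have $r(\rho)=0$ and $r'(\rho)\ne0$. In the annulus $1\le|\zeta|\le2\rho$, the value $r(\zeta)$ lies in $(-\infty,0]$ exactly when $\zeta\in[\rho,2\rho]$. Deform the contour to the circle $|\zeta|=2\rho$ and the two sides of this slit. The logarithm jumps by $2\pi i$ across the slit, so
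$$a_j(f_1\log)=\pm\int_\rho^{2\rho}f_1(r(x))\,x^{-j-1}dx+O\{(2\rho)^{-j}\}.$$
On the slit, $f_1(r(x))=f_1'(0)r'(\rho)(x-\rho)+O\{(x-\rho)^2\}$, uniformly in $f_1$. Furthermore,
$$\int_\rho^\infty(x-\rho)x^{-j-1}dx=\frac{\rho^{1-j}}{j(j-1)},\qquad\int_\rho^\infty(x-\rho)^2x^{-j-1}dx=O(\rho^{-j}j^{-3}),$$
and the part of the first integral beyond $2\rho$ is $O\{(2\rho)^{-j}\}$. Hence $|a_j(f_1\log)|\ge\rho^{-j}/(Kj^2)$ for $j\ge j_0$. Applying $a_j$ to $f_0+\kappa f_1\log$ and using (6.6) gives the result. ∎

Put $\ell(\varepsilon)=\log(1/\varepsilon)/\{(1-\omega)\log\log(1/\varepsilon)\}$.

**Lemma 6.4.** For each $0<\eta<1$ there are $\varepsilon_0$ and $K$ with the following property. Take any model in $\mathcal P$, any $\|b\|\le M$ and any $R\in\mathcal Q(M)$. Suppose $\sup_{\mathcal Z}|D|\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, and put $d=b-\beta$.

(a) $\|d\|\le\varepsilon e^{K\ell(\varepsilon)}$.

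(b) If all points of $\mathcal B$ are gapless, then $\|d\|\le\varepsilon\rho(\beta)^{(1+\eta)\ell(\varepsilon)}$, and the component $d^\perp$ orthogonal to $\beta$ satisfies $\|d^\perp\|\le K\varepsilon$.

*Proof.* It suffices to show that every sequence of such configurations with $\varepsilon\to0$ has a subsequence along which the bounds eventually hold for some $K$. We suppress the sequence index and let constants depend on the subsequence. By compactness, (6.3) and Montel's theorem, we may assume that $\beta\to\beta^*$, that $b\to b^*$, and that $Q_0,Q_\tau,R_0,R_\tau$ converge locally uniformly to entire functions.

*Step 1: $b^*=\beta^*$.* In this step all functions denote their limits. Then $D=0$ on $\mathcal Z$, and hence on $\mathbb R^q\times\mathcal Z_2$ by analyticity. By (3.3), near zero,
$$F=Q_\tau/Q_0=1-cr+O(r^2),\qquad \bar F=R_\tau/R_0=1-\bar cr+O(r^2),$$
with $c,\bar c>0$. Also $R_0(1)>0$, and $F(r)\to0$ as $r\to\infty$ by (6.4).

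Choose $u$ with $\beta_1^{*\top}u=1$, put $\kappa=b_1^{*\top}u$, and first consider $z=(tu,0)$. If $\kappa=0$, then $F$ equals the constant $R_\tau(1)/R_0(1)$, which is impossible. If $\kappa<0$, then $F(e^t)=\bar F(e^{\kappa t})\to1$ as $t\to\infty$, which is also impossible. Thus $\kappa>0$.

Letting $t\to-\infty$ along $z=(tu,x)$ now gives relation (6.2) for $\beta^*$ and $b^*$. As before, it implies $b^*=\beta^*$. Therefore $d\to0$.

*Step 2: linearization.* Return to the sequence and put $\bar\varepsilon=\varepsilon+\|d\|^2\to0$. Since $e^{b^\top z}=re^{d^\top z}$, Taylor's formula gives
$$|f_0(r)+(d^\top z)f_1(r)|\le K\bar\varepsilon,\qquad z\in\mathcal Z,\quad r=e^{\beta^\top z}, \tag{6.7}$$
where
$$f_0=R_\tau Q_0-Q_\tau R_0,\qquad f_1(r)=r\{R_\tau'(r)Q_0(r)-Q_\tau(r)R_0'(r)\}.$$
By (3.3), $f_1'(0)=R_\tau'(0)-R_0'(0)\le-1/M$. Together with (6.3), this shows that $f_0,f_1$ satisfy the hypotheses of Lemma 6.3 with a fixed $K_0$. Since $f_1$ converges to a nonzero entire function,
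$$\liminf\ \sup_I|f_1|>0\quad\text{for every fixed nondegenerate compact interval }I. \tag{6.8}$$

*Step 3: direction, in the gapless case.* We claim that the differences $z-\tilde z$, with $z,\tilde z\in\mathcal Z^\circ$ and $\beta^{*\top}z=\beta^{*\top}\tilde z$, span the orthogonal complement of $\beta^*$.

Let $y$ be orthogonal to all these differences. Pairs within one stratum show that $y_1=c\beta_1^*$ for some $c$. Then $(y_2-c\beta_2^*)^\top x$ takes the same value on any two strata whose open ranges of $\beta^{*\top}z$ overlap. The union of these ranges is connected, so the value is the same on all strata. Hence $y=c\beta^*$, which proves the claim.

Choose $p-1$ such pairs whose differences form a basis. Move one point of each pair by an $o(1)$ multiple of $(\beta_1^*,0)$, so that the differences $u_i$ become exactly orthogonal to $\beta$. Translate both points of a pair by $t(\beta_1^*,0)$, for $|t|\le t_0$ with $t_0$ small and fixed. Subtracting (6.7) at the two points gives $|d^\top u_i|\,|f_1(r)|\le K\bar\varepsilon$ on a fixed nondegenerate interval.

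By (6.8), $|d^\top u_i|\le K\bar\varepsilon$. The $u_i$ converge to linearly independent vectors, so
$$d=\kappa\beta+d^\perp,\qquad\|d^\perp\|\le K\bar\varepsilon \tag{6.9}$$
for a scalar $\kappa$.

*Step 4: scale, in the gapless case.* Choose a compact interval $I$ in the interior of the range of $e^{\beta^{*\top}z}$ such that $\rho_I<\rho(\beta^*)^{1+\eta/4}$. Eventually $I$ lies in the range of $e^{\beta^\top z}$. By (6.7) and (6.9),
$$\sup_{r\in I}|f_0(r)+\kappa f_1(r)\log r|\le K\bar\varepsilon.$$
Apply Lemma 6.3 with $j=\lceil(1+\eta/4)\ell(\bar\varepsilon)\rceil$. For this choice, $(Kj^{\omega-1})^j=\bar\varepsilon^{\,1+\eta/4+o(1)}$. Hence
$$\|d\|\le K\bar\varepsilon\,j^2\rho_I^{\,j}. \tag{6.10}$$
The right side is $\bar\varepsilon^{\,1-o(1)}$. Thus $\|d\|^2=o(\bar\varepsilon)$, and so $\bar\varepsilon\sim\varepsilon$. Since $(1+\eta/4)^2<1+\eta$, part (b) follows from (6.9) and (6.10).

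*Step 5: the general case.* A single stratum has no gaps. Apply the derivation of (6.10) to the stratum $x=0$, with $(d_1,\beta_1)$ in place of $(d,\beta)$ and with the same $\bar\varepsilon$. This gives $\|d_1\|\le\bar\varepsilon e^{K\ell(\bar\varepsilon)}$. By (6.7), a bound of the same form holds for $|f_0|$ on a fixed interval $I$.

In the notation of Lemma 6.3,
$$f_0(r(\zeta))=a_0(f_0)+\sum_{j\ge1}a_j(f_0)(\zeta^j+\zeta^{-j}),\qquad\zeta\ne0.$$
Bound the coefficients by $\sup_I|f_0|$ for $j\le2\ell(\bar\varepsilon)$, and by (6.6) for larger $j$. Every bounded set of $r$ is covered by the image of a fixed annulus $1\le|\zeta|\le K$. It follows that $|f_0|\le\bar\varepsilon e^{K\ell(\bar\varepsilon)}$ on the ranges of all strata.

Now (6.7) and (6.8) give a bound of this form for $|d_2^\top x|$ at each $x\in\mathcal Z_2$, and hence for $\|d\|$. As in Step 4, this implies $\bar\varepsilon\sim\varepsilon$. Part (a) follows. ∎

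*Completion of the proof.* Work on the event of Lemma 6.1. If $\|b-\beta\|\le\sqrt p/n$, then $|\xi_t(b,Q^{(n)})-\xi_t(\beta,Q)|\le K/n$. Hence $|\mathrm EU_{nj}(t;b,Q^{(n)})|\le Km^q/n\le\varepsilon_n/2$. Thus $\beta$ and its nearest lattice point both belong to $\mathcal C_n(M)$.

Conversely, every $b\in\mathcal C_n(M)$, together with its minimizing $R$, satisfies the hypothesis of Lemma 6.2. Lemma 6.4 then applies with $\varepsilon=Km^{4q+1}/\sqrt n$. Here $\ell(\varepsilon)\sim\ell_n$ and $m^{4q+1}=e^{o(\ell_n)}$. Using the lemma with a smaller $\eta$ gives the asserted bounds for $b$.

Finally, take $M=M_0$. Then $\hat M\le M_0$, so $\hat\beta\in\mathcal C_n(\hat M)\subset\mathcal C_n(M_0)$. ∎

### Proof of Theorem 3.3

The classes increase with $\omega$, so we may assume $\omega\le1$. We may also assume $\eta<1$. Let $r_-$ and $r_+$ be the extreme values of $e^{\beta^\top z}$ on $\mathcal Z$. Put $I=[r_-,r_+e^\eta]$ and fix $1<\rho_1<\rho_I$. Define
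$$\gamma=(\log n)^{-2},\qquad\delta=\frac{\rho_1^J}{\sqrt n\,(\log n)^3},\qquad\kappa=1+\delta.$$
Here $J=\lfloor(1-\eta)\ell_n\rfloor$ if $\omega<1$, and $J=\lfloor c_1\log n\rfloor$ if $\omega=1$, with $c_1>0$ small. In both cases $J\le\log n$ eventually, and $\delta/\gamma\to0$.

*Step 1: the two models.* Model 0 has coefficient $\beta$, and model 1 has coefficient $\kappa\beta$. Their cumulative baseline hazards are
$$H_0(t)=\frac{e^{\gamma t}-1}\gamma,\qquad H_1(t)=\frac{e^{\kappa\gamma t}-1}\gamma.$$
Specify $G_i$ by requiring the law of $H_i(\tilde A)$ to be proportional to $\pi_i$, where
$$\pi_1=\mathrm{Unif}[0,1]+e^{-J}\,\mathrm{Unif}[0,J^\omega],\qquad\pi_0=\pi_1+\sigma(x)\,dx.$$
The function $\sigma$, supported on $[0,J^\omega]$, is constructed below. Let $\phi$ and $\hat\sigma$ be the Laplace transforms of $\pi_1$ and $\sigma$, and put
$$f(s)=e^{(s-s^\kappa)/\gamma}\phi(s^\kappa)-\phi(s).$$

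We have $H_0(a+v)=\{H_0(a)+1/\gamma\}e^{\gamma v}-1/\gamma$, and the same identity holds for $H_1$ with $e^{\kappa\gamma v}$. Put $s=e^{\beta^\top z+\gamma v}$. Up to factors not depending on $v$, the survival functions (2.2) of models 0 and 1 are therefore
$$e^{-s/\gamma}\{\phi(s)+\hat\sigma(s)\}\qquad\text{and}\qquad e^{-s/\gamma}\{\phi(s)+f(s)\}. \tag{6.11}$$
We will make $\hat\sigma$ close to $f$ on $I$.

*Step 2: polynomial approximation.* The closed Bernstein ellipse of $I$ with parameter $\rho_1$ lies in the open right half-plane, because $\rho_1<\rho_I$. In that half-plane $|\phi|,|\phi'|\le2$. Hence $f$ is analytic on the ellipse and satisfies $|f|\le K\delta/\gamma$ there for large $n$.

By Cauchy's estimates, the $j$th Chebyshev coefficient of $f$ on $I$ is at most $K(\delta/\gamma)\rho_1^{-j}$. The $j$th Chebyshev polynomial of $I$ has derivative at most $Kj^2$ on $I$, and its monomial coefficients are at most $K^j$. Truncation at degree $J$ thus gives a real polynomial $P(s)=\sum_{k\le J}p_ks^k$ with
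$$\|f-P\|_{C^1(I)}\le K(\delta/\gamma)J^2\rho_1^{-J},\qquad|p_k|\le K^J\delta/\gamma. \tag{6.12}$$

*Step 3: moment matching.* Let $J_1=\theta J$, where the integer $\theta\ge1$ is chosen below, and put $p_k=0$ for $k>J$. On $[0,J^\omega]$, let $\sigma$ be the polynomial of degree at most $J_1$ satisfying
$$\int_0^{J^\omega}x^k\sigma(x)\,dx=(-1)^kk!\,p_k,\qquad0\le k\le J_1.$$
Since $k!\le J^k$ for $k\le J$, the corresponding moments of $y\mapsto J^\omega\sigma(J^\omega y)$ on $[0,1]$ are at most $K^JJ^{(1-\omega)J}\delta/\gamma$ in modulus. Expand this function in the orthonormal Legendre polynomials of $[0,1]$. The absolute monomial coefficients of the $j$th such polynomial sum to at most $K^j$. Therefore
$$J^\omega\|\sigma\|_\infty\le K_1^{J_1}J^{(1-\omega)J}\,\delta/\gamma, \tag{6.13}$$
where $K_1\ge1$ does not depend on $\theta$ or $c_1$.

The Taylor polynomial of $\hat\sigma$ of degree $J_1$ is $P$. Taylor's remainder bound for $e^{-sx}$ and its derivative gives
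$$\|\hat\sigma-P\|_{C^1(I)}\le J^\omega\|\sigma\|_\infty\frac{K^{J_1}J^{\omega(J_1+1)}}{J_1!}\le\Big(\frac{K_2}\theta\Big)^{J_1}\frac\delta\gamma.$$
The last inequality uses $(1-\omega)J+\omega J_1\le J_1$, $J^\omega\le2^{J_1}$ and $J_1!\ge(J_1/e)^{J_1}$. The constant $K_2$ does not depend on $\theta$ or $c_1$. Fix $\theta\ge K_2\rho_1$. With (6.12), we obtain
$$\|\hat\sigma-f\|_{C^1(I)}\le K(\delta/\gamma)J^2\rho_1^{-J}. \tag{6.14}$$

*Step 4: the models belong to $\mathcal P$.* Put $K_3=eK_1^\theta\rho_1$. By (6.13),
$$e^JJ^\omega\|\sigma\|_\infty\le K_3^JJ^{(1-\omega)J}n^{-1/2}.$$
If $\omega<1$, this is at most $n^{-\eta/2+o(1)}$. If $\omega=1$, it is at most $n^{-1/4}$ once $c_1\le1/(4\log K_3)$. So for large $n$ and $i=0,1$,
$$\mathrm{Unif}[0,1]\le\pi_i\le\mathrm{Unif}[0,1]+2e^{-J}\,\mathrm{Unif}[0,J^\omega]. \tag{6.15}$$
In particular, $\pi_0$ is a positive measure.

Since $e^{-J}J^{\omega k}\le k^{\omega k}$, the $k$th moment of $H_i(\tilde A)$ is at most $3k^{\omega k}$. For large $n$, we also have $B(a)\le2\{H_i(a)+\tau+1\}$. Thus C4 holds for $L\ge8+2\tau$. Both baseline hazards are at least one, so C3 holds for $L\ge1/\tau$. Finally, $\kappa\beta\in\mathcal B$ for large $n$.

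*Step 5: indistinguishability.* Let $\alpha_i(v\mid z)$ be the hazard of $V$ in model $i$. It is an average of individual hazards, so $\alpha_i\ge r_-/2$ for all $v$ when $n$ is large.

For $v\le t_n=\eta/\gamma$, we have $s\in I$. On $I$, the two expressions in braces in (6.11) are bounded away from zero and have bounded derivatives. Taking logarithmic derivatives in $v$ and using (6.14) gives
$$\sup_{v\le t_n,\ z\in\mathcal Z}|\alpha_0-\alpha_1|\le K\gamma\|\hat\sigma-f\|_{C^1(I)}\le\frac K{\sqrt n\,\log n}.$$
The Kullback–Leibler divergence for one observation censored at $t_n$ is
$$\mathrm E_0\int_0^{V\wedge t_n}\Big(\alpha_0\log\frac{\alpha_0}{\alpha_1}-\alpha_0+\alpha_1\Big)dv\le\mathrm E_0\int_0^{V\wedge t_n}\frac{(\alpha_0-\alpha_1)^2}{\alpha_1}\,dv. \tag{6.16}$$
This is $o(1/n)$, because $\mathrm E_0V\le2/r_-$.

Under either model, the probability that some $V_i$ exceeds $t_n$ is at most $ne^{-r_-t_n/2}\to0$. By Pinsker's inequality, the laws of the uncensored samples $(V_i,Z_i)_{i\le n}$ have total variation distance tending to zero. Applying a common censoring mechanism cannot increase this distance.

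For $\omega<1$, the bound on $\delta_n$ follows because $\eta$ can be taken arbitrarily small and $\rho_1$ arbitrarily close to $\rho(\beta)$. For $\omega=1$, take any $0<c<c_1\log\rho_1$. ∎

### Proof of Corollary 3.4

Since $\|\hat\beta\|\le n$, the exceptional event in Theorem 3.2 contributes $O(n^{-2})$ to the risk. This gives the upper bounds. Under one of the two models in Theorem 3.3, any estimator has risk at least $\{1-o(1)\}\delta_n\|\beta\|/2$. Choosing interior points $\beta$ with $w(\beta)$ arbitrarily close to $w$ gives the lower bounds. ∎

### Proof of Remark 3.4

(i) Let $Z$ take values $z_1,\dots,z_k$, with distinct $r_i=e^{\beta^\top z_i}$. Take $h\equiv1$, and let $G$ be uniform on the points $a_j=2j\tau$, $j=1,\dots,k$. Consider the equations
$$\sum_j\exp(-e^{b^\top z_i}u_j)=\sum_j\exp\{-r_i(a_j+v)\},\qquad i=1,\dots,k.$$
At $b=\beta$ they have the solution $u_j=a_j+v$. The Jacobian $(-r_ie^{-r_i(a_j+v)})_{ij}$ is nonsingular, because a nonzero combination of $k$ distinct real exponentials has at most $k-1$ real zeros.

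For $b$ near $\beta$, the implicit function theorem gives solutions $u_j(v)$ that are $C^1$-close to $a_j+v$ on $[0,\tau]$. Set $\bar H(0)=0$ and $\bar H(a_j+v)=u_j(v)$. Interpolate linearly between these pieces and continue with slope one. Then $\bar H$ is increasing, and $(b,\bar H,G)$ gives the same function (2.2) for $v\le\tau$.

(ii) Take $H(t)=e^t-1$ and $\tilde A=A_0+c^\top\tilde Z\ge0$, with $A_0$ independent of $(\tilde T,\tilde Z)$. Then
$$P(V>v\mid z)=\frac{\mathrm E\exp\{-e^{(\beta+c)^\top z+A_0+v}\}}{\mathrm E\exp\{-e^{(\beta+c)^\top z+A_0}\}},$$
which depends on $(\beta,c)$ only through $\beta+c$.

(iii) Let $H(t)=\lambda(e^t-1)$, and let the law of $\lambda e^{\tilde A}$ be proportional to $\pi$. Then (2.2) equals $\hat\pi(re^v)/\hat\pi(r)$, where $\hat\pi$ is the Laplace transform.

Let $\mathcal L_j$ be the orthonormal Legendre polynomials of $[1,2]$. For $j\le m$, they satisfy $|\mathcal L_j|\le K\sqrt{2j+1}$ on $[1-m^{-2},2]$. Put $\delta=c/m^2$, with $c>0$ small. Then
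$$\sigma(x)=\int_{1-\delta}^1\sum_{j\le m}\mathcal L_j(y)\mathcal L_j(x)\,dy,\qquad x\in[1,2],$$
satisfies $|\sigma|\le1/2$.

In the first model, take $\lambda=1$ and let $\pi$ be Lebesgue measure on $[1,2]$. In the second, take $\lambda=1-\delta$ and let $\pi$ be Lebesgue measure on $[1-\delta,2]$ minus $\sigma(x)\,dx$. Both truncation densities are bounded above and below on an interval starting at zero.

The two measures have the same moments through order $m$. The hazards of $V$ are therefore within $K^m/m!=o(n^{-1})$ of each other on $[0,\tau]$, and both are bounded below. The bound (6.16), with $\tau$ in place of $t_n$, shows that the samples are asymptotically indistinguishable. Yet the two values of $H(\tau)$ differ by $c(e^\tau-1)/m^2$. ∎

## References

Aghababaei Jazi, O. (2022). Estimation for the Cox model with biased sampling data via risk set sampling. arXiv:2209.00749.

Brookmeyer, R. and Gail, M. H. (1987). Biases in prevalent cohorts. *Biometrics*, 43, 739–749.

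Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies*, 49, 403–409.

Geskus, R. B. (2000). On the inclusion of prevalent cases in HIV/AIDS natural history studies through a marker-based estimate of time since seroconversion. *Statistics in Medicine*, 19, 1753–1769.

Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. *Review of Economic Studies*, 61, 607–629.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Annals of Statistics*, 24, 1572–1585.

Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

Keiding, N., Fine, J. P., Hansen, O. H. and Slama, R. (2011). Accelerated failure time regression for backward recurrence times and current durations. *Statistics and Probability Letters*, 81, 724–729.

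Liu, H., Ning, J., Qin, J. and Shen, Y. (2016). Semiparametric maximum likelihood inference for truncated or biased-sampling data. *Statistica Sinica*, 26, 1087–1115.

Qin, J. and Shen, Y. (2010). Statistical methods for analyzing right-censored length-biased data under Cox model. *Biometrics*, 66, 382–392.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies*, 57, 167–181.

Roy, P., Fine, J. P. and Kosorok, M. R. (2019). Efficient estimation of accelerated lifetime models under length-biased sampling. arXiv:1904.02624.

Tsai, W.-Y. (2009). Pseudo-partial likelihood for proportional hazards models with biased-sampling data. *Biometrika*, 96, 601–615.

van Es, B., Klaassen, C. A. J. and Oudshoorn, K. (2000). Survival analysis under cross-sectional sampling: length bias and multiplicative censoring. *Journal of Statistical Planning and Inference*, 91, 295–312.

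Wang, M.-C. (1996). Hazards regression analysis for length-biased data. *Biometrika*, 83, 343–354.

Wang, M.-C., Brookmeyer, R. and Jewell, N. P. (1993). Statistical models for prevalent cohort data. *Biometrics*, 49, 1–11.

Wang, T., Ratcliffe, S. J. and Guo, W. (2023). Time-to-event analysis with unknown time origins via longitudinal biomarker registration. *Journal of the American Statistical Association*, 118.

Wu, F., Kim, S., Qin, J., Saran, R. and Li, Y. (2018). A pairwise likelihood augmented Cox estimator for left-truncated data. *Biometrics*, 74, 100–108.

Wu, Y. and Yang, P. (2020). Polynomial methods in statistical inference: theory and practice. *Foundations and Trends in Communications and Information Theory*, 17, 402–586.
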